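# Well-Posedness of Super-Twisting Observer Based Fault Reconstruction with Under-Tuned Gains: An Exact Condition and an Adaptive Redesign

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the fault estimate of a scalar Super-Twisting (STW) observer is determined by the measured output while the gains are too small for the fault, as they are during adaptation. For constant gains $\lambda,\alpha$ and a bound $\rho>\alpha$, solutions are unique for all $\rho$-Lipschitz faults if and only if $\lambda^2\ge 8(\alpha+\rho)$. Under this condition, each periodic fault in the class produces one globally attracting periodic response. Otherwise, some fault in the class has a continuum of reconstructions from zero initial error, and some trigonometric polynomial in the class produces a topological horseshoe. The adaptive law of Liu, Laghrouche and Wack, taken literally, is ill posed for every tuning: a sinusoidal fault admits no global solution from zero error, and another smooth fault admits two local ones. A modified adaptive observer is given which, without noise, has a unique solution, a bounded gain and an asymptotically exact estimate for every Lipschitz fault with unknown bound.

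## I. INTRODUCTION

Fault tolerant control needs the shape and size of a fault, and sliding mode observers supply them through their output error injection [2]. The STW algorithm [3] is attractive for this purpose because its injection is continuous. Its integral gain must dominate the rate of the fault, which is rarely known. Adaptive versions [4], [5] therefore raise the gains until sliding occurs. Liu, Laghrouche and Wack [1] raise them exactly when the output error is nonzero, and use the resulting observer to reconstruct air leaks in a PEM fuel cell.

Such an observer is designed to start under-tuned, so its error may reach the origin and leave it again. The vector field is discontinuous there, and it is not clear that the observer equations define a fault estimate at all.

Most of the STW theory concerns sufficiently large gains. Moreno and Osorio [6] constructed strict Lyapunov functions, and Seeber and Horn [7] gave a necessary and sufficient stability criterion. In [8], forward uniqueness is deduced from stability of the origin. This argument is unavailable for under-tuned gains, and the one-sided Lipschitz criterion [9] does not apply. Papageorgiou and Edwards [10] studied under-tuned loops by regularization and averaging, and reported convergence to a limit cycle with the period of the perturbation. Their gain conditions reduce to positivity when the perturbation rate has zero mean [11]. Ultimate boundedness is treated in [12]. Non-uniqueness is known for some linear relay systems [13] and for impact problems with smooth forcing [14]. To our knowledge, no uniqueness criterion is available for the under-tuned STW algorithm.

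In this paper, such a criterion is established for a scalar channel with constant gains. For faults with rate bound $\rho>\alpha$, the inequality $\lambda^2\ge8(\alpha+\rho)$ is necessary and sufficient both for uniqueness and for convergence to a periodic response under every periodic fault. When it fails, chaos occurs for some smooth periodic faults of arbitrarily short period. The adaptive law of [1] is then shown to have two further defects, and a well-posed replacement is designed.

Several tools are borrowed. The linearizing coordinates and time change come from [6], [15]. The fold map below is an analogue of Nordmark's grazing map [16], and the path argument is that of [17], [18]. Interlacing two solutions is the idea behind the impact examples of Bressan, Schatzman and Ballard, see [14]. Our piecewise Lyapunov function is of the type used in [19], where the quantity $8(\alpha+\rho)$ also appears in a sufficient tuning rule for $\alpha>\rho$.

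## II. PROBLEM FORMULATION

In the fault channel of [1], the output error obeys
$$\dot e=-\mu(e)+\bar A_{22}e_2+\Phi_2f+\tilde W_{g_2}.$$
The state error $e_2$ and the parameter error evolve independently of the injection $\mu$. For a given plant trajectory, the last three terms therefore form a given signal. We call this signal $f$ from now on and take it to be scalar. For the plant $\dot y=f$, it is the fault itself.

The injection, which is also the fault estimate, is $\hat f=\mu=\lambda\psi(e)+\varphi$, where $\dot\varphi\in\alpha\,\mathrm{Sgn}(e)$. Here $\mathrm{Sgn}$ is the sign function with $\mathrm{Sgn}(0)=[-1,1]$. Except in Theorem 5, $\psi(e)=|e|^{1/2}\mathrm{sign}(e)$. With $w=f-\varphi$, the error system is
$$\dot e=-\lambda\psi(e)+w,\qquad \dot w=\dot f-\alpha\sigma,\qquad \sigma\in\mathrm{Sgn}(e).\tag{1}$$

**Assumption 1.** The fault belongs to the set $\mathcal F_\rho$ of functions on $[0,\infty)$ with Lipschitz constant at most $\rho$, where $\rho>0$.

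The gains are called *prescribed* if they are given positive, locally Lipschitz functions of time. The adaptive gains of [1] are
$$\lambda=\lambda_0\sqrt L,\qquad \alpha=\alpha_0L,\qquad L(0)=L_0>0,\tag{2}$$
$$\dot L=k\ \text{ if } e\ne0,\qquad \dot L=0\ \text{ if } e=0.\tag{3}$$

Solutions are locally absolutely continuous and satisfy the equations almost everywhere (a.e.). For prescribed gains these are the Filippov solutions, and they exist for all $t\ge0$ [9]. Uniqueness always means forward uniqueness. Since $\hat f=f-\dot e$, different solutions with the same initial state give different fault estimates.

Four elementary facts will be used.

- **(F1)** Almost everywhere on $\{e=0\}$, we have $w=\dot e=0$ and $\dot w=0$. Indeed, the derivative of an absolutely continuous function vanishes a.e. on each level set.
- **(F2)** Suppose that $e\ge0$ at the start of an interval on which $w\ge0$. Then $e\ge0$ on the interval, and $e>0$ at each later time of the interval at which $w>0$.
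- **(F3)** On a compact interval, let faults in $\mathcal F_\rho$ and prescribed gains converge uniformly, and let the initial states converge. Then any corresponding solutions have a subsequence converging uniformly to a solution of the limit problem. This follows from the Arzelà–Ascoli theorem and weak-$*$ compactness of the selections $\sigma$. Where solutions are unique, the flow maps are thus continuous and converge uniformly on compact sets.
- **(F4)** System (1) is invariant under $(e,w,f)\mapsto-(e,w,f)$. For constant gains it is also invariant under the dilation $D_c(e,w)=(c^2e,cw)$, $c>0$, with $t$ and $f$ multiplied by $c$. Both operations preserve $\mathcal F_\rho$.

## III. UNIQUENESS OF THE RECONSTRUCTED FAULT

A solution is called *aligned* on an interval if $\sigma\in\mathrm{Sgn}(w)$ a.e. there. By (F1), it suffices that $ew>0$ wherever $e\neq0$. The first lemma gives a test for this. It holds for any continuous, odd, increasing $\psi$ that is $C^1$ away from zero.

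**Lemma 1.** *Let $\lambda>0$ and $w$ be Lipschitz, and let $e$ solve the first equation of (1), with $e(t_0)=0$ and $e>0$ on $(t_0,t_1)$. If*
$$\lambda^2\psi(e)\psi'(e)\ge2\dot\lambda\psi(e)-4\dot w\quad\text{a.e. on }(t_0,t_1),\tag{4}$$
*then $w\ge\lambda\psi(e)/2>0$ on $(t_0,t_1)$.*

*Proof.* Put $z=\lambda\psi(e)-2w$. Since $w(t_0)=\dot e(t_0)\ge0$, we have $z(t_0)\le0$. Where $z>0$, we have $\dot e<-\lambda\psi(e)/2$, and hence
$$\dot z\le-\tfrac12\lambda^2\psi\psi'+\dot\lambda\psi-2\dot w\le0\quad\text{a.e.}$$
Thus $z$ cannot become positive. ∎

**Lemma 2.** *Let the gains be prescribed. If every solution is aligned on a right neighborhood of each time at which it is at the origin, then solutions are unique.*

*Proof.* Let two solutions agree at $t_0$, and write $\Delta$ for their differences. If the common state is not the origin, both errors $e$ have the same nonzero sign just after $t_0$, so $\Delta\sigma=0$. If it is the origin, both solutions are aligned. In either case,
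$$\Delta\sigma\,\Delta w\ge0\quad\text{a.e. just after }t_0.\tag{5}$$
Hence $|\Delta w|$ does not increase, and $\Delta w=0$. Since $\psi$ is increasing, $|\Delta e|$ does not increase either. ∎

Before treating all Lipschitz faults, we consider regular ones.

**Lemma 3.** *For prescribed gains and piecewise continuous $\dot f$, solutions of (1) are unique.*

*Proof.* Let a solution be at the origin at $t_0$. Put $d=\dot f(t_0+)$ and $\bar\alpha=\alpha(t_0)$. By symmetry, assume $d\ge0$.

*Case 1: $d<\bar\alpha$.* For any $\varepsilon\in(0,1)$, we have $|\dot w-d+\bar\alpha\sigma|\le\varepsilon$ on a short interval. The function $H=\bar\alpha|e|-de+w^2/2$ is comparable to $|e|+w^2$. With positive constants independent of $\varepsilon$,
$$\dot H\le-c|e|^{1/2}+\varepsilon|w|,\qquad \frac{d}{dt}(ew)\ge\frac{w^2}{2}-C|e|\quad\text{a.e.}$$
For small $\gamma>0$, the function $V=H^{3/2}-\gamma ew$ is positive definite, and
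$$\dot V\le-(c_1-\gamma C)|e|-\frac\gamma2w^2+C_1\varepsilon(|e|+w^2).$$
Choosing first $\gamma$ and then $\varepsilon$ small gives $\dot V\le0$. The solution stays at the origin on this interval.

*Case 2: $d\ge\bar\alpha$.* Where $e>0$, we have $-\dot w=\alpha-\dot f\le o(1)$ as $t\downarrow t_0$. Also $\dot\lambda\psi(e)=o(1)$ and $\psi\psi'=1/2$. Lemma 1 therefore shows that, on a short interval, $w>0$ wherever $e>0$. By (F1), at almost every time with $w<0$ we then have $e<0$ and $\dot w=\dot f+\alpha>0$. Hence $w\ge0$, and $e\ge0$ by (F2).

In both cases the solution is aligned, and Lemma 2 applies. ∎

**Theorem 1.** *Let the gains be constant, let $f\in\mathcal F_\rho$, and suppose that*
$$\lambda^2\ge8(\alpha+\rho).\tag{6}$$
*Then (1) has a unique solution from every initial state. If $f$ is $T$-periodic, all solutions converge to a single $T$-periodic solution.*

*Proof.* Since $|\dot w|\le\alpha+\rho$, condition (6) implies (4). By Lemma 1 and symmetry, a solution is aligned from the first zero of $e$ onward. Lemma 2 gives uniqueness. From that zero onward, we also have
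$$\dot w\in\dot f-\alpha\,\mathrm{Sgn}(w).\tag{7}$$

Let $f$ be $T$-periodic. The error $e$ has a zero: if, say, $e>0$ forever, then $\dot e\le w\le C-\alpha t$, which is impossible.

The distance between two solutions of (7) is nonincreasing, so the period map of (7) is continuous and nondecreasing. Its orbits are bounded, because $|w|$ grows by at most $\max f-\min f$ while $w$ keeps its sign. Each orbit is therefore monotone and converges to a fixed point.

The fixed point is unique. Two periodic solutions would satisfy $w_1-w_2\equiv D>0$. Their distance strictly decreases when $w_2<0<w_1$, so $w_2$ must avoid $(-D,0)$. By continuity, either $w_1\ge D$ always or $w_2\le-D$ always. That solution then changes by $\mp\alpha T$ over a period, a contradiction.

Thus $w-w_*\to0$ for a single periodic function $w_*$. The scalar equation $\dot e=-\lambda\psi(e)+w_*$ has a $T$-periodic solution $e_*$, since its period map sends a large interval into itself. As $e$ is bounded and $\psi$ is strongly monotone on bounded sets,
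$$\frac d{dt}|e-e_*|\le-c|e-e_*|+|w-w_*|$$
for some $c>0$. Hence $e-e_*\to0$. The pair $(e_*,w_*)$ is a limit of time shifts of a solution, so it solves (1) by (F3). ∎

**Remark 1.** Inclusion (7) reads $\dot\varphi\in\alpha\,\mathrm{Sgn}(f-\varphi)$. Under (6), after the first zero of $e$, the integrator is exactly an ideal rate limiter applied to the unmeasured fault.

## IV. NON-UNIQUENESS AND CHAOS

We now show that (6) cannot be weakened in the under-tuned regime.

**Assumption 2.** The constants $\lambda,\alpha>0$ satisfy $\alpha<\rho$ and $\lambda^2<8(\alpha+\rho)$.

Put $\iota(w)=(w|w|/\lambda^2,\,w)$. A *wait* is an interval on which $\dot f=\alpha$, started in $\{e\ge0,\ w>0\}$. It keeps $w$ constant. As its length tends to infinity, the state tends to $\iota(w)$, uniformly on compact subsets of this region. In the opposite quadrant, waits use $\dot f=-\alpha$. Long waits thus reduce the planar dynamics to maps of $w$ alone.

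Let $J$ be a compact interval not containing zero. A map $G$ on $J$ is called *realizable* if one step function $\dot f$, with $|\dot f|\le\rho$, carries every $\iota(w)$, $w\in J$, to a state $(e,G(w))$ with $e\,G(w)>0$. Such maps are continuous by Lemma 3 and (F3).

**Lemma 4.** *Under Assumption 2, the following maps are realizable.*

1. *Translations: $w\mapsto w+c$, whenever $J$ and $J+c$ lie in $(0,\infty)$.*
2. *Flips: on any $J$, an affine map into the opposite half-line, with a slope $h\ne0$ independent of $J$.*
3. *A fold: a positive map $G$ near $w=1$ such that $g(\eta)=G(1+\eta)-G(1)$ satisfies*
$$g(\eta)=\eta\quad(\eta\ge0),\qquad g(\eta)\ge c|\eta|^{\nu}\quad(\eta<0),\tag{8}$$
*for some $c>0$ and $0<\nu<1$.*

*Proof.* Choose $r\in(\alpha,\rho]$ with $8(\alpha+r)>\lambda^2$, and put $a=r-\alpha$ and $b=r+\alpha$. In $e>0$, the inputs $\dot f=r$ and $\dot f=-r$ give $\dot w=a$ and $\dot w=-b$. By (F2), they realize the translations.

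Where $e>0$ and $\dot w=u$ is constant, put $s=\sqrt e$ and $dt=2s\,d\tau$. In the time $\tau$, the system is linear:
$$s'=w-\lambda s,\qquad w'=2us.\tag{9}$$
For $u=-b$, its eigenvalues are nonreal because $8b>\lambda^2$. The solution from $\iota(1)$ with $\dot f=-r$ therefore first reaches $e=0$ at a finite time $t_b$, with $w<0$.

*Flips.* By (F4), the solution from $\iota(w)$, $w>0$, crosses $e=0$ at time $t_bw$. It then remains in the negative quadrant, with $\dot w=-a$. At a time $T>t_b\max J$, its second coordinate is
$$w-bt_bw-a(T-t_bw)=(1-2\alpha t_b)w-aT.$$

The time $t_b$ is strictly decreasing in $b$. To see this, compare the solutions of $\dot e=-\lambda\sqrt e+1-bt$ for two values $b<b'$. Their difference starts at zero and obeys a linear equation with forcing $(b'-b)t$. The coefficient is integrable up to the first crossing, because crossings are transversal. The difference is thus strictly positive at that crossing.

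We may consequently choose $r$ so that $h=1-2\alpha t_b\ne0$. Symmetry gives a flip with the same slope on negative intervals.

*Fold.* Let $p>0$ solve $p(p+\lambda)=2a$, and put
$$m=p+\lambda,\qquad U=w+ps,\qquad S=ms-w.$$
For $u=a$, system (9) becomes
$$U'=pU,\qquad S'=-mS,\tag{10}$$
so $|U|^m|S|^p$ is constant.

Along the solution from $\iota(1)$ with $\dot f=-r$, the quantity $U$ is positive initially and negative at $t_b$. It vanishes at some $t_1<t_b$, where $s>0$ and $w=-ps<0$. Apply $\dot f=-r$ until $t_1$, and then apply $\dot f=r$ for a fixed time longer than $|w(t_1)|/a$.

From $\iota(1)$, the solution follows the ray $U=0$ into the origin and leaves immediately into the positive quadrant. It has $\sigma=1$ a.e. By continuity, for small $|\eta|$, the solution from $\iota(1+\eta)$ has $e>0$ on $[0,t_1]$ and also ends in the positive quadrant. This defines $G$. Integrating the second equation of (1) gives
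$$g(\eta)=\eta+\alpha\int(1-\sigma)\,dt.\tag{11}$$
At $t_1$, the perturbation of $w$ is $\eta$, and that of $s$ has the same sign by scalar comparison.

If $\eta>0$, then $U(t_1)\ge\eta$, and $U$ increases afterwards. A first zero of $e$ would have $\dot e=w=U>0$, which is impossible. Hence $g(\eta)=\eta$.

If $\eta<0$, then $U(t_1)\le\eta$, and $w\le U\le\eta$ for as long as $e$ stays positive after $t_1$. Since $w$ ends positive, $e$ reaches zero, with $w=-v<0$. There $|U|=S=v$, so (10) yields
$$v=|U(t_1)|^{\nu}S(t_1)^{1-\nu}\ge c_1|\eta|^\nu,\qquad \nu=\frac{m}{m+p}<1.$$
Here we used that $S(t_1)$ is bounded below by a positive constant. The solution then stays in $e<0$, where $\dot w=b$, for a time at least $v/b$. By (11), $g(\eta)\ge\eta+2\alpha v/b$, which proves (8) for small $|\eta|$. ∎

The fold has infinite slope on one side. Two folds therefore give as much stretching as desired.

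**Lemma 5.** *Let Assumption 2 hold and let $\kappa>0$. There exist a rectangle $R=[0,E]\times[w_-,w_+]$, with $0<w_-<1<w_+$, and a step function $\dot f_0$ on some $[0,T]$, with zero mean and $|\dot f_0|\le\rho$, whose time-$T$ map $\Pi=(\Pi_e,\Pi_w)$ satisfies on $R$*
$$0<\Pi_e<\kappa^2E,\qquad \Pi_w<\kappa w_-\ \text{ if } w=w_\pm,\qquad \Pi_w>\kappa w_+\ \text{ if } w=1.\tag{12}$$

*Proof.* For small $\varepsilon>0$, (8) gives $g(-\varepsilon)>\varepsilon$. Let $\eta_-\in(-\varepsilon,0)$ be the largest negative number with $g(\eta_-)=\varepsilon$. Put $w_-=1+\eta_-$ and $w_+=1+\varepsilon$. Then $0\le g\le\varepsilon$ on $[\eta_-,\varepsilon]$.

Compose a fold, a translation, a fold, two flips and a translation. The translations can be chosen so that the composition is
$$F(1+\eta)=\kappa(1-2\varepsilon)+h^2g\big(g(\eta)-\varepsilon\big).$$
For sufficiently small $\varepsilon$,
$$F(w_\pm)=\kappa(1-2\varepsilon)<\kappa w_-,\qquad F(1)\ge\kappa(1-2\varepsilon)+h^2c\,\varepsilon^\nu>\kappa w_+.$$

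Fix $E>\max F^2/(\kappa\lambda)^2$. Insert waits before, between and after the six inputs. As the shortest wait tends to infinity, $\Pi(e,w)\to\iota(F(w))$ uniformly on $R$. Hence (12) holds whenever all waits are long enough.

The wait between the flips has $\dot f=-\alpha$, and the others have $\dot f=\alpha$. Lengthening one of them makes the mean zero. ∎

Call a path in a rectangle *crossing* if it joins the two edges on which $w$ is constant. Put $R^-=R\cap\{w\le1\}$ and $R^+=R\cap\{w\ge1\}$. Any continuous map satisfying (12) has the following property.

**(S)** Every crossing path of $R$ has a subpath in $R^-$ and a subpath in $R^+$, each of which is mapped onto a crossing path of $D_\kappa R$.

Indeed, take a subpath in $R^\pm$ joining $w=w_\pm$ to $w=1$. Its image stays in $0<e<\kappa^2E$ and runs from below $\kappa w_-$ to above $\kappa w_+$. A further subpath has the required image.

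**Theorem 2.** *Let the gains be prescribed, and let their values at $t=0$ satisfy Assumption 2. There is a compactly supported $f\in\mathcal F_\rho$ for which (1) has, on every interval $[0,\varepsilon]$, a continuum of distinct solutions starting at the origin.*

*Proof.* Apply Lemma 5 to the initial gains with $\kappa=2$, and take $f_0(0)=f_0(T)=0$. Put $T_n=2^{-n}T$ and $R_n=D_{2^{-n}}R$. Define
$$f(t)=2^{-n}f_0(2^nt-T)\quad\text{on }[T_n,T_{n-1}],\quad n\ge1,$$
and $f=0$ elsewhere. Then $f\in\mathcal F_\rho$.

After dilation, the problem on $[T_n,T_{n-1}]$ has the input $f_0$, and its gains converge uniformly to the initial gains as $n\to\infty$. By Lemma 3 and (F3), its flow map is continuous and satisfies (12) for all $n>n_0$. We may take $n_0$ so large that $T_{n_0}\le\varepsilon$.

Fix $c\in[w_-,w_+]$ and $N>n_0$. Apply (S) repeatedly to a crossing path of $R_N$. This gives a solution on $[T_N,T_{n_0}]$ which lies in $R_n$ at time $T_n$ for $n_0\le n\le N$, and which satisfies $w(T_{n_0})=2^{-n_0}c$.

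These solutions are uniformly Lipschitz. A diagonal subsequence converges, as $N\to\infty$, to a solution on $(0,T_{n_0}]$ with the same properties. Since the rectangles shrink to the origin, it extends to a solution starting there. Different values of $c$ give different solutions. ∎

**Theorem 3.** *Let the gains be constant and satisfy Assumption 2. For every $T>0$, there is a $T$-periodic trigonometric polynomial $f\in\mathcal F_\rho$ whose period map has a compact forward invariant set on which it is semiconjugate to the full one-sided shift on two symbols. In particular, the topological entropy on this set is at least $\log2$.*

*Proof.* By (F4), it suffices to find one period. Apply Lemma 5 with $\kappa=1$ and extend $\dot f_0$ periodically. Its Fejér means have zero mean, are bounded by $\rho$, and converge in $L^1$. Their primitives are trigonometric polynomials in $\mathcal F_\rho$. By Lemma 3 and (F3), one of them has a continuous period map $\Pi$ satisfying (12).

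The sets $X_\pm=R^\pm\cap\Pi^{-1}(R)$ are compact. They are disjoint, because the segment $w=1$ is mapped outside $R$. On the compact set $X=\bigcap_{n\ge0}\Pi^{-n}(R)$, the itinerary with respect to $X_\pm$ is therefore a continuous map that intertwines $\Pi$ with the shift.

For any sequence of signs, (S) provides nested compact subpaths following longer and longer parts of that sequence. A common point has the whole sequence as its itinerary. Hence the itinerary map is onto. ∎

An orbit with an alternating itinerary cannot converge to a fixed point of $\Pi$. Theorems 1–3 thus give the exact criterion.

**Corollary 1.** *For constant gains and $\rho>\alpha$, the following are equivalent:*

1. *$\lambda^2\ge8(\alpha+\rho)$.*
2. *For every $f\in\mathcal F_\rho$, solutions of (1) are unique.*
3. *For every $T>0$ and every $T$-periodic $f\in\mathcal F_\rho$, every solution converges to a $T$-periodic solution.*

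For the unregularized system, the limit cycle behavior described in [10] therefore holds for all trajectories and all periodic faults in $\mathcal F_\rho$ only under (6). Restricting to short periods does not help.

**Remark 2.** Measurement noise $n$ enters (1) as an additional fault $\dot n$. Given any constant gains, choose $\rho$ so that Assumption 2 holds. The fault of Theorem 2 has a bounded primitive, and so does that of Theorem 3 after its mean is subtracted. The scaling $n\mapsto c^2n(\cdot/c)$ makes these primitives arbitrarily small in $C^1$. Hence, for every tuning, the differentiator of [3] applied to the zero signal has non-unique outputs under some arbitrarily small noise. It also has a horseshoe under some arbitrarily small smooth periodic noise.

**Remark 3.** For constant gains and $\rho\le\alpha$, uniqueness reduces to the return ratio that underlies the stability analyses [3], [7]. Let $q$ be the supremum of $|w|$ at the first return to $e=0$, over solutions from $(0,1)$ with $f\in\mathcal F_\rho$. Then solutions are unique for all such $f$ if and only if $q\le1$.

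If $q>1$, dilated and reflected copies of an expanding excursion join into a solution leaving the origin, and zero is another solution for the same fault. Conversely, suppose that a solution is at the origin at $t_0$ and away from it just afterwards. The error cannot keep one sign there, since $e>0$ would give $\dot w\le0$ and then $\dot e\le0$. It therefore has isolated zeros accumulating at $t_0$. If $q\le1$, the values of $|w|$ at these zeros cannot decrease backward in time, which contradicts $w(t_0)=0$.

## V. ADAPTIVE OBSERVER DESIGN

By Lemma 3, smooth faults cause no ambiguity when the gains are prescribed. The law (3) destroys this property, however large $\lambda_0$ is.

**Theorem 4.** *Consider (1)–(3) with any $\lambda_0,\alpha_0,k,L_0>0$ and with $e(0)=w(0)=0$. Put $K=\alpha_0k$.*

1. *Let $f=A(1-\cos\omega t)$, where $A,\omega>0$, $A\omega>\alpha_0L_0$ and $A\omega^2<K$. No solution extends beyond the first time $t_*$ at which $\dot f=\alpha_0L_0$.*
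2. *For every $\rho>\alpha_0L_0$, there is a bounded $C^\infty$ fault in $\mathcal F_\rho$ with two local solutions that differ on every right neighborhood of $t=0$.*

*Proof.* 1) Along any solution, $L$ is Lipschitz, so the proof of Lemma 3 applies. Its first case shows that $e=w=0$ and $L=L_0$ on $[0,t_*]$. Its second case shows that $e,w\ge0$ on a short interval after $t_*$, where we may also assume $0<\ddot f<K$.

Put $v=\dot f-\alpha$, so that $v(t_*)=0$. By (F1), $v\le0$ a.e. on $\{e=0\}$. At almost every time with $v>0$, we thus have $e>0$ and $\dot v=\ddot f-K<0$. Hence $v\le0$ throughout.

Now $\dot w=v$ on $\{e>0\}$ and $\dot w=0$ a.e. on $\{e=0\}$. It follows that $w=e=0$ and $L=L_0$. But then $\dot v=\ddot f>0$, which contradicts $v\le0$.

2) Put $t_n=2^{-n}$ and $\gamma_n=2^{-n^2}$, and define
$$C_n=[t_n,\ t_n+\gamma_n/K],\qquad B_n=[t_n-16^{-n},\ t_n+16^{-n}].$$
Fix $N\ge5$ so that $\gamma_n/K\le16^{-n}/2$ for $n\ge N$. Only indices $n\ge N$ are used, and congruences are modulo 2. The intervals $B_n$ are disjoint. For $i=0,1$, let
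$$Q_i(t)=\sum_{n\equiv i}\gamma_n(t-t_n)_+,\qquad \ell_n(t)=\sum_{j\ge n,\ j\equiv n}\gamma_j(t-t_j).$$
Both $Q_i$ are positive for $t>0$. If $n\equiv i$, then $\ell_n\le Q_i$, with equality on $C_n$. On $B_n$, moreover,
$$|\ell_n|\le2\gamma_n16^{-n}<\gamma_n8^{-n-1}=\gamma_{n+1}t_n/4\le Q_{1-i}.\tag{13}$$

Choose smooth functions $0\le\chi_n\le1$, supported in $B_n$ and equal to 1 exactly on $C_n$, with $|\chi_n^{(j)}|\le c_j16^{nj}$. Since $\gamma_n16^{nj}\to0$ for each $j$, the function $Y=\sum_n\chi_n\ell_n$ is $C^\infty$, and all its derivatives vanish at zero. Near $t=0$, define
$$f(t)=\alpha_0L_0t+\tfrac12Kt^2-Y(t).$$
Since $\dot f(0)=\alpha_0L_0<\rho$, this extends to a bounded smooth element of $\mathcal F_\rho$.

By (13) and the choice of $\chi_n$, the function $w_i=Q_i-Y$ is nonnegative and vanishes exactly on $Z_i=\{0\}\cup\bigcup_{n\equiv i}C_n$. Put $L_i(t)=L_0+k\,\mathrm{meas}([0,t]\setminus Z_i)$. Then
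$$\dot f-\alpha_0L_i=K\,\mathrm{meas}(Z_i\cap[0,t])-\dot Y.\tag{14}$$
Outside $Z_i$, the first term on the right equals $\dot Q_i$, so $\dot w_i=\dot f-\alpha_0L_i$. In the interior of $Z_i$, that term is at most $\dot Q_i=\dot Y$. For small $t$ we therefore have $0<\dot f\le\alpha_0L_i$ there, and $\dot w_i=0$ corresponds to some $\sigma\in[0,1]$.

Let $e_i$ solve $\dot e=-\lambda_0\sqrt{L_i}\,\psi(e)+w_i$ with $e_i(0)=0$. By (F2), $e_i\ge0$, and $e_i>0$ outside $Z_i$. Since $\dot w_i$ and $e_i$ tend to zero as $t\to0$, condition (4) holds for small $t$. Lemma 1 then gives $e_i=0$ on $Z_i$. Thus $(e_i,w_i,L_i)$ solves (1)–(3) near zero for both values of $i$. The two errors have different zero sets in every neighborhood of $t=0$. ∎

**Remark 4.** The usual reinterpretations of (3) do not restore uniqueness in general. Allowing $\dot L\in[0,k]$ at $e=0$ retains both solutions of Theorem 4. Filippov regularization of (3) gives $L=L_0+kt$, and a dead zone keeps $L$ constant while $|e|$ is small. In these last two cases, Theorem 2 applies whenever the initial gains satisfy Assumption 2.

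Condition (6) cannot be imposed when $\rho$ is unknown. However, (4) holds near the origin for every $\rho$ if $\psi\psi'\to\infty$ as $e\downarrow0$. This suggests the design
$$\psi(e)=\big(|e|^{1/2}+|e|^{\beta}\big)\mathrm{sign}(e),\qquad \dot L=k\min\{1,|e|\},\qquad 0<\beta<\tfrac12.\tag{15}$$

**Theorem 5.** *Consider (1), (2), (15) with positive parameters and $\lambda_0^2>6\alpha_0$. For every $\rho$, every $f\in\mathcal F_\rho$ and every initial state, there is a unique global solution. On compact time intervals, it depends continuously on the initial state and on $f\in\mathcal F_\rho$ in the uniform norm. The gain $L$ is bounded, and $\hat f-f\to0$. If $\alpha$ ever exceeds $\rho$, then $\hat f=f$ after a finite time.*

*Proof.* *Well-posedness.* Local existence is standard for upper semicontinuous inclusions with compact convex values [9]. The bounds $0\le\dot L\le k$, $|\dot w|\le\alpha+\rho$ and $\frac d{dt}|e|\le|w|$ exclude escape in finite time.

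For $e>0$, we have $\psi\psi'\ge\beta e^{2\beta-1}$. By Lemma 1, every solution is aligned just after each visit to $e=w=0$. Two solutions agreeing at $t_0$ therefore satisfy (5), and locally
$$\frac d{dt}|\Delta w|\le\alpha_0|\Delta L|,\qquad \frac d{dt}|\Delta e|\le|\Delta w|+C|\Delta L|,\qquad \frac d{dt}|\Delta L|\le k|\Delta e|.$$
Gronwall's inequality gives uniqueness. The compactness argument of (F3), with $L$ included in the state, gives continuous dependence.

*Convergence when $\alpha\le\rho$ for all time.* In this case $L$ is bounded, $\int_0^\infty\min\{1,|e|\}\,dt<\infty$, and $w$ is $2\rho$-Lipschitz. Suppose that $|w|\ge2\varepsilon$ at arbitrarily late times. Each such time starts an interval of length $\varepsilon/(2\rho)$ on which $|w|\ge\varepsilon$.

Choose $\eta\in(0,1)$ with $\psi(\eta)\sup\lambda\le\varepsilon/2$ and $4\eta/\varepsilon\le\varepsilon/(4\rho)$. On each such interval, $e$ moves through $[-\eta,\eta]$ in one direction, at speed at least $\varepsilon/2$. It is therefore outside this strip for a time at least $\varepsilon/(4\rho)$. This contradicts the finiteness of the integral, so $w\to0$.

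The inequality $\frac d{dt}|e|\le-\lambda(0)\psi(|e|)+|w|$ now gives $e\to0$. Hence $\hat f-f=\lambda\psi(e)-w\to0$.

*Convergence when $\alpha(t_1)>\rho$ for some $t_1$.* For $t\ge t_1$, consider the locally Lipschitz function
$$V=\begin{cases}\max\{|e|,\ w^2/(6\alpha)\},&ew\ge0,\\[2pt] |e|+w^2/(6\alpha),&ew\le0.\end{cases}$$
An increase of $\alpha$ does not increase $V$. At almost every time with $V>0$, both $e$ and $w$ are nonzero, since their zeros are isolated there. By symmetry take $e>0$, so that $-2\alpha\le\dot w\le-(\alpha-\rho)$. Then, a.e.,
$$\dot V\le\begin{cases}-\tfrac13(1-\rho/\alpha)\sqrt{6\alpha V},&w>0,\ V=w^2/(6\alpha),\\[2pt] -(\lambda_0-\sqrt{6\alpha_0})\sqrt{LV},&w>0,\ V=e,\\[2pt] -\lambda\sqrt e-|w|/3,&w<0.\end{cases}$$
Since $L$ is nondecreasing, $\dot V\le-c\sqrt V$ for a constant $c>0$. Thus $e=w=0$ after a finite time. From then on, $L$ is constant and $\hat f=f$. ∎

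## VI. APPLICATION TO PEM FUEL CELL SYSTEMS

The fuel cell observer of [1] uses $\lambda_0=2$ and $\alpha_0=4$. Hence $\lambda^2=\alpha$, and (6) fails at every value of $L$.

The under-tuned regime is easily reached in this application. As an illustration, take SI units and freeze the coefficient of the leak in the supply manifold equation at atmospheric pressure. The parameters of [1] give this coefficient a magnitude of about $4\times10^7$ Pa/kg. With $L_0=5000$, the initial gain $\alpha=2\times10^4$ corresponds to a leak growth rate of about $0.5$ g/s². The 3 g/s leak considered in [1] exceeds this rate if it develops in less than about 6 s.

The redesign (15), with for instance $\lambda_0=5$, $\alpha_0=4$ and $\beta=1/3$, leaves the state and parameter estimators of [1] unchanged. Theorem 5 applies to the fault channel whenever its lumped signal is Lipschitz, as is also assumed in the analysis of [1].

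## VII. CONCLUSION

For a scalar STW observer with constant under-tuned gains, the condition $\lambda^2\ge8(\alpha+\rho)$ separates two regimes. When it holds, the fault estimate is unique and periodic faults produce a single limiting response. When it fails, some admissible faults produce a continuum of estimates and others produce a horseshoe. An adaptive law that switches exactly at zero error loses existence or uniqueness even for smooth faults. A steeper injection and a Lipschitz adaptive law restore both and give asymptotically exact reconstruction without a known fault bound. Whether the chaotic motion can be attracting, and what replaces (6) for differentiators of higher order, are not settled here.
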